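\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[2]
\title{\textbf{Nonconvex SGD with General Stepsizes under\\ Distance-Dependent Moments}\\[0.35em]
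\large Time-Uniform Nagaev Bounds and Optimal Confidence Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When gradient noise grows with the distance from the initialization, the known Nagaev bounds for ordinary nonconvex SGD require a constant stepsize that is restricted by both the horizon $T$ and the failure probability $\delta$. We prove a Nagaev bound for general deterministic schedules. It covers an entire infinite run, its stepsize condition does not involve $\delta$, and it holds for every moment order $p>1$. For $p>2$, a single run with steps of order $t^{-2/3}$ attains $T^{-1/3}$ average squared-gradient stationarity simultaneously for all $T$, with no logarithmic factor; second moments suffice for this rate in expectation. This settles two questions of Wu (2026). The bound also improves the dependence on $\delta$. For $p\ge2$ put $\omega=\max\{1,T^{2/p-1}\delta^{-2/p}\}$. One increase of the stepsize lowers the best-iterate rate from $T^{-1/3}\omega^{1/3}$ to $T^{-1/3}\omega^{1/4}$. We show that the exponent $1/4$ is optimal over all deterministic schedules, and that nonincreasing schedules cannot beat $1/3$. For $1<p<2$ the optimal best-iterate rate is $T^{-2(p-1)/(3p)}\delta^{-1/(2p)}$. For the average over the whole run and $p>2$, the exponent $1/3$ cannot be improved with steps at most $1/L$, even for a convex objective with a Lipschitz stochastic gradient.
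\end{abstract}
\noindent\textbf{Keywords:} stochastic gradient descent; Blum--Gladyshev condition; Fuk--Nagaev inequality; Hardy inequality; warm-up; lower bounds.

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 62L20; Secondary 60E15, 60G42, 90C26.

\section{Introduction}\label{sec:intro}
In regression with a random design, and in many other models, a stochastic gradient becomes noisier as the parameter moves away from its starting value. For a nonconvex objective this creates a feedback loop. Noise raises the objective, a higher objective allows a longer descent, and a longer descent leads to a region with more noise. A guarantee for stochastic gradient descent (SGD) has to control this loop, including on the rare paths that contain a very large error.

We study the ordinary single-sample recursion
\begin{equation}\label{eq:sgd}
 x_{t+1}=x_t-\eta_t(g_t+\xi_t),\qquad g_t=\nabla F(x_t),
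\end{equation}
with deterministic stepsizes $\eta_t$ and centered errors $\xi_t$ whose conditional $L^p$ norms grow at most linearly in $\norm{x_t-x_1}$. Stationarity is measured by
\[
 A_T=\frac1T\sum_{t=1}^T\norm{g_t}^2
 \qquad\text{and by}\qquad \min_{t\le T}\norm{g_t}^2 .
\]
For a horizon $T$ and a failure probability $\delta\in(0,1)$, write
\begin{equation}\label{eq:omega}
 \rho=T^{2/p-1}\delta^{-2/p},\qquad
 T_p=T^{\min\{1,\,2-2/p\}},\qquad
 \omega=\max\{1,\rho T_p/T\}.
\end{equation}
Thus $T_p=T$ and $\omega=\max\{1,\rho\}$ if $p\ge2$, while $\omega=\delta^{-2/p}$ if $p\le2$.

Our starting point is the work of \citet{wu2026}. For $p>2$, its Theorem~6.2 and Corollary~7.3 give $A_T\lesssim T^{-1/3}\omega^{1/3}$ with probability $1-\delta$, for a constant stepsize tuned to $T$ and $\delta$. For a run that does not know its horizon, its Corollary~3.6 gives $\E A_T=O(T^{-1/3}(\log T)^\kappa)$ for $\kappa>1/3$. That paper leaves open a log-free horizon-free rate, a confidence sequence for one run, and the use of two-point regularity of the oracle in the analysis of plain SGD. It makes no optimality claim for its confidence exponents.

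\subsection{Results and mechanism}
All our upper bounds use one functional of the schedule,
\begin{equation}\label{eq:h}
 h=\sum_{t\ge1}\eta_t^2+4L\sup_{k\ge1}\Big(\sum_{t\le k}\eta_t\Big)\Big(\sum_{t>k}\eta_t^2\Big),
\end{equation}
where $L$ is the smoothness constant. For $T$ steps of size $\alpha$ it is at most the quantity $h_T=\alpha^2T(1+L\alpha T)$ of \citet{wu2026}. The single-run theorem of that paper needs $\sum_t\eta_t^2\sum_{s<t}\eta_s<\infty$. At the critical decay $\eta_t\asymp t^{-2/3}$ this series diverges, but $h$ is finite. A weighted Hardy inequality shows that the supremum is enough. Under second moments alone we obtain, for one run,
\[
 \E\sup_{T\ge1}T^{1/3}A_T<\infty .
\]

The main result is Theorem~\ref{thm:main}. It bounds the probability that the energy of the run, which combines objective gap, accumulated squared gradients and scaled displacement, becomes large by a given time and reaches a given higher level at any time. It has three consequences.

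First, it recovers the refined Nagaev theorem of \citet{wu2026} up to constants depending on $p$. It also removes from that theorem the $\delta$-dependent stepsize restriction and the condition $L\alpha T\ge1$ (Corollary~\ref{cor:constant}).

Second, for $p>2$ and $\eta_t=a\max\{t,t_0\}^{-2/3}$ with $a$ small, it gives
\begin{equation}\label{eq:intro-cs}
 \Prob\Big\{A_T\le CT^{-1/3}\big(1+t_0^{2/p-1}\delta^{-2/p}\big)\ \text{for all }T\ge t_0\Big\}\ge1-\delta
\end{equation}
for every $\delta$ (Corollary~\ref{cor:sequence}).

Third, it gives a polynomially better rate at high confidence. If a smaller step is used in the first half of the run, then with probability $1-\delta$,
\begin{equation}\label{eq:intro-warm}
 \min_{t\le T}\norm{g_t}^2\lesssim T_p^{-1/3}\omega^{1/4}.
\end{equation}
The bound even holds for the average over one of the two halves (Theorem~\ref{thm:warm}). The reason is that the gradients can stay large throughout only if the noise supplies energy early, when the small step makes this unlikely, and then supplies enough of it to last through the faster second half. For $p>2$ and $\delta=T^{-r}$ with $r>p/2-1$, the best-iterate guarantees compare as follows.
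\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccc}
\hline
 & rate & tends to zero for & $p=4$, $r=2$ & $p=4$, $r=3$\\
\hline
\citet{wu2026} & $T^{-\frac23+\frac{2(1+r)}{3p}}$ & $r<p-1$ & $T^{-1/6}$ & none\\
Theorem~\ref{thm:warm} & $T^{-\frac7{12}+\frac{1+r}{2p}}$ & $r<\frac76p-1$ & $T^{-5/24}$ & $T^{-1/12}$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:lower} matches~\eqref{eq:intro-warm} for every $p>1$ and every deterministic schedule. For $p\ge2$ it also shows that a nonincreasing schedule cannot beat $T^{-1/3}\omega^{1/3}$, so an increase of the stepsize is necessary. Proposition~\ref{prop:average} shows that the gain cannot extend to the full average $A_T$. Its errors are linear in $x$, so two-point regularity does not improve the exponent for $A_T$ either.

\subsection{Relation to existing work}
\paragraph{Distance growth.}
The growth condition goes back to \citet{blum1954} and \citet{gladyshev1965}; \citet{alacaoglu2025} compare it with other variance assumptions. Under its second-moment version, \citet{fazla2026} prove an $\eps^{-6}$ oracle lower bound for smooth nonconvex problems and attain it with dynamic batching. \citet{upadhyay2026} attain it with normalized momentum, and \citet{wu2026} with ordinary SGD. From the last paper we take the model, the coupling of descent with displacement, and the idea of stopping objective and gradient energy together. For convex objectives, \citet{vaidyan2026} obtain anytime last-iterate rates under distance growth, with a logarithmic factor.

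\paragraph{Confidence bounds and warm-up.}
\citet{zhu2022} prove Nagaev bounds for averaged SGD in a linear model. \citet{li2026} characterize time-uniform rates for smooth convex objectives. Under uniform moment bounds, logarithmic dependence on $\delta$ is possible with independent restarts \citep{ghadimi2013} or clipping \citep{cutkosky2021}; our subject is a single unmodified run. Warm-up has been explained through generalized smoothness, for instance by \citet{alimisis2025}. Here the smoothness constant is fixed and the benefit comes from the tails of the noise.

\paragraph{Lower bounds for SGD.}
\citet{drori2020} keep the gradient constant along an SGD trajectory by sending noise into fresh coordinates and then interpolating. \citet{fatkhullin2025} use a rare jump over a barrier to obtain a lower bound for nonincreasing steps under uniform $p$th moments. Theorem~\ref{thm:lower} combines these two devices with distance growth. Confidence lower bounds on quadratics with additive noise appear in \citet{jin2026} and \citet[Section~10]{wu2026}.

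\paragraph{Analytic tools.}
Lemma~\ref{lem:hardy} is the discrete form of the criterion of \citet{muckenhoupt1972}. The weight in our potential is modeled on the Riccati argument for the nonoscillation criterion of \citet{hille1948}. The truncated exponential estimate follows the method of \citet{fuk1971}. Lemma~\ref{lem:interp} uses the extension formula of \citet{azagra2018}. We prove the forms that we need.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the assumptions and Section~\ref{sec:second} treats second moments. Section~\ref{sec:potential} constructs the potential, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:rates} derives the rates, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:scope} describes the limits of the results.

\section{Setup and moment assumptions}\label{sec:setup}
Fix a filtration $(\F_t)_{t\ge0}$ and let $\E_{t-1}$ be conditional expectation given $\F_{t-1}$. Norms are Euclidean. The positive constants $C_p$ depend only on $p$ and may change from line to line.

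\begin{assumption}[Objective and schedule]\label{ass:obj}
The objective $F:\R^d\to\R$ has an $L$-Lipschitz gradient and satisfies $F\ge F_*$. In~\eqref{eq:sgd}, the point $x_1$ and the stepsizes $\eta_t\in[0,1/L]$ are deterministic, $h<\infty$, and $(\xi_t)$ is a martingale difference sequence.
\end{assumption}
A run of length $T$ is included by setting $\eta_t=0$ and $\xi_t=0$ for $t>T$. We write $\Delta=F(x_1)-F_*$, $d_t=x_t-x_1$, and
\[
 P_t=\sum_{s\le t}\eta_s,\qquad Q_t=\sum_{s\ge t}\eta_s^2,\qquad
 M=\sup_kP_kQ_{k+1},\qquad m_t=1+LP_{t-1}.
\]
Then $h=Q_1+4LM$ and $m_tQ_t\le h$. For $T$ steps of size $\alpha$ we have $M\le\alpha^3T^2/4$, which gives $h\le h_T$. The descent lemma at $x_t-g_t/L$ gives the standard bound
\begin{equation}\label{eq:self}
 \norm{g_t}^2\le2L\{F(x_t)-F_*\}.
\end{equation}

\begin{assumption}[Distance-dependent moments]\label{ass:p}
For some $p>1$ and $\nu,b\ge0$, almost surely for every $t$,
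\begin{equation}\label{eq:pth}
 (\E_{t-1}\norm{\xi_t}^p)^{2/p}\le\nu^2+b\norm{d_t}^2 .
\end{equation}
If $p>2$, the constants $\sigma,B\ge0$ satisfy
\begin{equation}\label{eq:var}
 \E_{t-1}\norm{\xi_t}^2\le s_t^2:=\sigma^2+B\norm{d_t}^2 .
\end{equation}
If $p\le2$, then~\eqref{eq:var} is not assumed, and we set $\sigma=B=s_t=0$ in Sections~\ref{sec:potential}--\ref{sec:rates}.
\end{assumption}
For $p>2$ this is the assumption of \citet{wu2026}, whose $(b_2,b_p,\nu_p)$ are our $(B,b,\nu)$. By Jensen's inequality, $(\sigma,B)=(\nu,b)$ is then always a valid choice. Throughout, $q=p/2$.

\section{A second-moment theorem for general schedules}\label{sec:second}
This section uses only square-integrable errors with
\begin{equation}\label{eq:M2}
 \E\norm{\xi_t}^2\le\sigma^2+B\,\E\norm{d_t}^2. \tag{M2}
\end{equation}

\begin{lemma}[Weighted Hardy inequality]\label{lem:hardy}
For all $c_s\ge0$,
\[
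 \sum_t\eta_t^2\Big(\sum_{s<t}\eta_sc_s\Big)^2\le4M\sum_s\eta_sc_s^2 .
\]
\end{lemma}
\begin{proof}
Omit the indices with zero stepsize. Telescoping gives $\sum_{s<t}\eta_sP_s^{-1/2}\le2P_{t-1}^{1/2}$ and $\sum_{t>s}\eta_t^2Q_t^{-1/2}\le2Q_{s+1}^{1/2}$. By Cauchy--Schwarz and $P_{t-1}\le M/Q_t$, the left side is at most
\[
 2\sum_s\eta_sc_s^2P_s^{1/2}\sum_{t>s}\eta_t^2P_{t-1}^{1/2}
 \le4M^{1/2}\sum_s\eta_sc_s^2(P_sQ_{s+1})^{1/2}\le4M\sum_s\eta_sc_s^2.\qedhere
\]
\end{proof}

\begin{theorem}[Expected energy]\label{thm:second}
Under Assumption~\ref{ass:obj} and~\eqref{eq:M2}, if $Bh\le1/4$, then for every $T$,
\begin{equation}\label{eq:second}
 2\E\{F(x_{T+1})-F_*\}+\sum_{t\le T}\eta_t\E\norm{g_t}^2\le4\Delta+2L\sigma^2Q_1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $U=\sum_{t\le T}\eta_t\E\norm{g_t}^2$ and $N=\sum_{t\le T}\eta_t^2\E\norm{\xi_t}^2$. Both are finite, because the iterates are square-integrable by induction. Summing the expected descent inequality shows that the left side of~\eqref{eq:second}, and hence $U$, is at most $2\Delta+LN$. Since $d_t=-\sum_{s<t}\eta_s(g_s+\xi_s)$, Lemma~\ref{lem:hardy} and martingale orthogonality give
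\[
 \sum_{t\le T}\eta_t^2\E\norm{d_t}^2\le8MU+2Q_1N\le16M\Delta+2hN .
\]
By~\eqref{eq:M2}, $N\le\sigma^2Q_1+16BM\Delta+N/2$. As $LBM\le1/16$, we get $LN\le2L\sigma^2Q_1+2\Delta$.
\end{proof}
For a constant step, this is the stationarity bound of \citet[Theorem~3.1]{wu2026} with the same constants. Remark~\ref{rem:necessary} shows that the supremum in $h$ is needed. Now consider, for $a>0$ and an integer $t_0\ge1$, the horizon-free schedule
\begin{equation}\label{eq:schedule}
 \eta_t=a\max\{t,t_0\}^{-2/3}.
\end{equation}
Integral comparison gives $P_k\le3ak^{1/3}$ and $Q_{k+1}\le3a^2k^{-1/3}$. Therefore
\begin{equation}\label{eq:budgets}
 Q_1\le4a^2t_0^{-1/3},\qquad h\le4a^2+36La^3,\qquad m_t\le1+3Lat^{1/3}.
\end{equation}

\begin{corollary}[A log-free horizon-free rate]\label{cor:logfree}
Use~\eqref{eq:schedule} with $a\le1/L$ and $B(4a^2+36La^3)\le1/4$. Under~\eqref{eq:M2},
\[
 \E\sup_{T\ge t_0}T^{1/3}A_T\le\frac{4\Delta}a+8La\sigma^2t_0^{-1/3},
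 \qquad T^{1/3}A_T\to0\quad\text{almost surely}.
\]
\end{corollary}
\begin{proof}
For $T\ge t_0$ we have $aT^{1/3}A_T\le\sum_{t\ge1}\eta_t\norm{g_t}^2$. Theorem~\ref{thm:second} bounds the mean of this series. In particular the series converges almost surely, and Kronecker's lemma gives the limit.
\end{proof}

\section{A pathwise potential for plain SGD}\label{sec:potential}
A deterministic localization radius has to be chosen together with $T$ and $\delta$. We avoid it by putting the displacement into the potential. Its weight decreases fast enough to pay for the growth of the noise.

\begin{lemma}[One-step inequality]\label{lem:potential}
Under Assumption~\ref{ass:obj}, let $\Lambda\ge1$ and $\Lambda Bh\le1/68$. Define
\[
 w_t=\Lambda BQ_t+\frac1{68m_t},\qquad
 V_t=F(x_t)-F_*+Lw_t\norm{d_t}^2+\frac14\sum_{s<t}\eta_s\norm{g_s}^2+\Lambda L\sigma^2Q_t .
\]
There are $\F_{t-1}$-measurable vectors $\zeta_t$ with $\norm{\zeta_t}^2\le3LV_t$ such that, on every path,
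\begin{equation}\label{eq:onestep}
 V_{t+1}\le V_t+\eta_t\ip{\zeta_t}{\xi_t}+L\eta_t^2\norm{\xi_t}^2
 -\frac{\eta_t}{12}\norm{\zeta_t}^2-\Lambda L\eta_t^2s_t^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $m_tQ_t\le h$, we have $\Lambda BQ_t\le1/(68m_t)$. Hence
\begin{equation}\label{eq:w}
 2\Lambda BQ_t\le w_t\le\frac1{34m_t}.
\end{equation}
Drop the index $t$ from $\eta,g,d,\xi$, and put $w=w_{t+1}$ and $r=Lw\norm d$. Smoothness and $L\eta\le1$ give
\[
 F(x_{t+1})-F(x_t)\le-\tfrac12\eta\norm g^2-\eta(1-L\eta)\ip g\xi+\tfrac12L\eta^2\norm\xi^2 .
\]
Using $2r\norm g\le16r^2+\norm g^2/16$ and $L\eta w\le1/16$,
\[
 Lw(\norm{d_{t+1}}^2-\norm d^2)\le16\eta r^2+\tfrac18\eta\norm g^2-2L\eta w\ip{d-\eta g}\xi+\tfrac12L\eta^2\norm\xi^2 .
\]
Next, $w_t-w=\Lambda B\eta^2+L\eta/(68m_tm_{t+1})\ge\Lambda B\eta^2+17L\eta w^2$ by~\eqref{eq:w}, so
\[
 L(w-w_t)\norm d^2\le-\Lambda LB\eta^2\norm d^2-17\eta r^2 .
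\]
The last two terms of $V_t$ change by $\eta\norm g^2/4-\Lambda L\sigma^2\eta^2$. With $\zeta_t=-(1-L\eta)g-2Lw(d-\eta g)$, adding these estimates gives
\[
 V_{t+1}-V_t\le\eta\ip{\zeta_t}\xi+L\eta^2\norm\xi^2-\eta\big(\tfrac18\norm g^2+r^2\big)-\Lambda L\eta^2s_t^2 .
\]
Because $|1-L\eta(1+2w)|\le1$, we have $\norm{\zeta_t}^2\le(\norm g+2r)^2\le\frac32\norm g^2+12r^2$. This proves~\eqref{eq:onestep}. The same bound, together with~\eqref{eq:self} and $r^2\le L^2w_t\norm d^2/34$, gives $\norm{\zeta_t}^2\le3LV_t$.
\end{proof}

\begin{lemma}[Two scalar inequalities]\label{lem:scalar}
Let $p>1$ and $Y\ge0$.
\begin{enumerate}
\item[(i)] There is $\Lambda_p\ge2$ such that, whenever $U>0$ and $X^2\le6UY$,
\[
 (U+X+Y)_+^q\le U^q+qU^{q-1}X+\Lambda_p\big(\1_{\{p>2\}}U^{q-1}Y+Y^q\big).
\]
\item[(ii)] Whenever $\lambda\ge0$ and $X^2\le9Y$,
\[
 e^{\lambda(X+Y)}\1_{\{Y\le1/16\}}\le1+\lambda X+2\lambda^2X^2+2\lambda Y+C_pe^{2\lambda}Y^q .
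\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By homogeneity take $U=1$. If $Y\le1/36$, then $|X+Y|\le3\sqrt Y\le1/2$, and Taylor's formula bounds the left side by $1+qX+C_pY$. For $p\le2$ use also $Y\le Y^q$. If $Y>1/36$, then the left side and $q|X|$ are both at most $C_pY^q$, since $q>1/2$.

(ii) Since $1+z+2z^2>0$ for all real $z$, we may assume $Y\le1/16$. Then $|X+Y|\le4\sqrt Y\le1$. If $4\lambda\sqrt Y\le1$, use $e^z\le1+z+z^2$ for $|z|\le1$, together with $2\lambda^2Y^2\le\lambda Y$. Otherwise the left side is at most $e^\lambda\le e^\lambda(4\lambda)^pY^q\le C_pe^{2\lambda}Y^q$.
\end{proof}

\section{A time-uniform Nagaev bound}\label{sec:main}
Define the energy of the run by
\begin{equation}\label{eq:energy}
 \cE_t=F(x_t)-F_*+\sum_{s<t}\eta_s\norm{g_s}^2+\frac{L\norm{x_t-x_1}^2}{m_t}.
\end{equation}
For a level $H>0$ and $1\le n\le\infty$, define a variance scale and a rare-shock budget:
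\begin{equation}\label{eq:scales}
 \gamma_n=\sup_{t\le n}\eta_t\Big(\frac{\sigma^2}H+\frac{Bm_t}L\Big),\qquad
 K_n=\sum_{t\le n}\kappa_t,\qquad
 \kappa_t=\eta_t^p\Big(\frac{L\nu^2}H+bm_t\Big)^{p/2}.
\end{equation}
From now on $c_p=\min\{1/(68\Lambda_p),1/2448\}$, and $e^{-c_p/0}=0$.

\begin{theorem}[Two-level Nagaev bound for general schedules]\label{thm:main}
Let Assumptions~\ref{ass:obj} and~\ref{ass:p} hold. Suppose that $Bh\le c_p$, that $H>0$ satisfies $H\ge\Delta+L\sigma^2Q_1$, and that $K_\infty<\infty$. Then for all $1\le n\le\infty$ and $y\ge1$,
\begin{equation}\label{eq:main}
 \boxed{\ \Prob\Big\{\sup_{t\le n+1}\cE_t>C_pH,\ \ \sup_{t\ge1}\cE_t>C_pyH\Big\}
 \le C_pe^{C_pK_\infty}\,\frac{K_n+e^{-c_p/\gamma_n}}{y^{p/2}}.\ }
\end{equation}
\end{theorem}
For $n=\infty$, this is a tail bound for $\sup_t\cE_t$ at all levels. For finite $n$, the numerator involves only the first $n$ stepsizes, while the denominator involves the level reached over the whole run. If $p\le2$, the condition $Bh\le c_p$ is empty and the exponential term in the numerator vanishes.

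\begin{proof}
By monotone limits we may assume $n<\infty$. Put $\chi=K_n+e^{-c_p/\gamma_n}$.

\emph{Step 1: normalization.}
Apply Lemma~\ref{lem:potential} with $\Lambda=\Lambda_p$. Set $D=2\Lambda H$ and $W_t=\frac12+V_t/D$. Then $W_t$ is $\F_{t-1}$-measurable, $W_1\le1$, and $\cE_t\le68DW_t$. Define
\[
 X_t=\frac{\eta_t\ip{\zeta_t}{\xi_t}}D,\qquad Y_t=\frac{L\eta_t^2\norm{\xi_t}^2}D,\qquad
 u_t=\frac{\eta_t\norm{\zeta_t}^2}{12D},\qquad v_t=\frac{L\eta_t^2s_t^2}D .
\]
The lemma gives
\begin{equation}\label{eq:W}
 W_{t+1}\le W_t+X_t+Y_t-u_t-\Lambda v_t,\qquad X_t^2\le3W_tY_t,\qquad \E_{t-1}X_t=0 .
\end{equation}
Since $1/D\le W_t/H$ and $L\norm{d_t}^2/D\le68m_tW_t$, condition~\eqref{eq:pth} yields
\begin{equation}\label{eq:Yq}
 \E_{t-1}Y_t^q\le68^q\kappa_tW_t^q .
\end{equation}
For $p>2$, condition~\eqref{eq:var} yields in the same way
\begin{equation}\label{eq:Xvar}
 \E_{t-1}Y_t\le v_t\quad(t\ge1),\qquad
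 \E_{t-1}X_t^2\le12u_t\frac{\eta_ts_t^2}D\le816\,\gamma_nW_tu_t\quad(t\le n).
\end{equation}

\emph{Step 2: a power supermartingale.}
We have $L\sigma^2\eta_t^2\le\min\{L\sigma^2Q_t,H\}$, and $\Lambda B\eta_t^2\le w_t/2$ by~\eqref{eq:w}. Hence $\Lambda L\eta_t^2s_t^2\le(V_t+\Lambda H)/2$, which says $\Lambda v_t\le W_t/2$. Thus $U=W_t-\Lambda v_t$ lies in $[W_t/2,W_t]$ and satisfies $X_t^2\le6UY_t$. Lemma~\ref{lem:scalar}(i) and~\eqref{eq:W}--\eqref{eq:Xvar} give
\[
 \E_{t-1}W_{t+1}^q\le U^{q-1}(U+\Lambda v_t)+C_p\kappa_tW_t^q\le(1+C_p\kappa_t)W_t^q .
\]
The last inequality uses $U\le W_t$ when $p>2$, and $U=W_t$ when $p\le2$. Consequently
\begin{equation}\label{eq:super}
 W_t^q\exp\Big(C_p\sum_{s\ge t}\kappa_s\Big)
 \quad\text{is a nonnegative supermartingale for }(\F_{t-1})_{t\ge1}.
\end{equation}

\emph{Step 3: the first passage.}
Let $\tau=\inf\{t:W_t>3\}\ge2$ and $I_t=\1_{\{t<\tau\}}$. The indicator $I_t$ is $\F_{t-1}$-measurable. We have $I_tX_t^2\le9I_tY_t$, and~\eqref{eq:Yq} gives
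\begin{equation}\label{eq:stoppedY}
 \sum_{t\le n}\E I_tY_t^q\le C_pK_n .
\end{equation}
We claim that
\begin{equation}\label{eq:passage}
 \Prob(\tau\le n+1)\le C_p\chi .
\end{equation}

Suppose first that $p\le2$. On $\{\tau\le n+1\}$, \eqref{eq:W} gives $2<\sum_{t\le n}I_t(X_t+Y_t)$. The inequality of \citet{vonbahr1965} states that $\E|\sum_tZ_t|^p\le2\sum_t\E|Z_t|^p$ for real martingale differences and $1\le p\le2$. With~\eqref{eq:stoppedY} it gives $\E|\sum_{t\le n}I_tX_t|^p\le C_pK_n$. Since $q\le1$, also $\E(\sum_{t\le n}I_tY_t)^q\le C_pK_n$. Markov's inequality proves~\eqref{eq:passage}.

Now let $p>2$, and take $\lambda\ge0$ with $2\lambda\gamma_n\le1/2448$. For $t\le n$, on $\{t<\tau\}$, Lemma~\ref{lem:scalar}(ii), \eqref{eq:Yq} and~\eqref{eq:Xvar} give
\[
 \E_{t-1}\big[e^{\lambda(X_t+Y_t)}\1_{\{Y_t\le1/16\}}\big]
 \le\exp\{\lambda u_t+2\lambda v_t+C_pe^{2\lambda}\kappa_t\}.
\]
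By~\eqref{eq:W} and $\Lambda\ge2$, the product
\[
 \prod_{t\le n,\ t<\tau}\exp\{\lambda(W_{t+1}-W_t)-C_pe^{2\lambda}\kappa_t\}\,\1_{\{Y_t\le1/16\}}
\]
therefore has mean at most one. If $\tau\le n+1$ and no indicator vanishes, the product is at least $\exp(2\lambda-C_pe^{2\lambda}K_n)$. By~\eqref{eq:stoppedY}, some indicator vanishes with probability at most $C_pK_n$. Hence
\[
 \Prob(\tau\le n+1)\le C_pK_n+\exp(-2\lambda+C_pe^{2\lambda}K_n).
\]
If $0<\chi<1$, choose $e^{-2\lambda}=\chi$. Then $2\lambda\gamma_n\le c_p$ and $e^{2\lambda}K_n\le1$, and~\eqref{eq:passage} follows. If $\chi=0$, let $\lambda\to\infty$. If $\chi\ge1$, there is nothing to prove.

\emph{Step 4: overshoot and continuation.}
When $\tau$ is finite, \eqref{eq:W} gives $W_\tau\le3+3Y_{\tau-1}^{1/2}+Y_{\tau-1}\le5+3Y_{\tau-1}$. By~\eqref{eq:stoppedY} and~\eqref{eq:passage},
\[
 \E\big[W_\tau^q\1_{\{\tau\le n+1\}}\big]\le C_p\chi .
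\]
On each event $\{\tau=j\}\in\F_{j-1}$, apply the maximal inequality for nonnegative supermartingales to~\eqref{eq:super} from time $j$ on. Before time $\tau$ we have $W_t\le3\le3y$. Summing over $j\le n+1$ gives
\[
 \Prob\Big\{\tau\le n+1,\ \sup_tW_t>3y\Big\}\le e^{C_pK_\infty}(3y)^{-q}\,C_p\chi .
\]
Since $\cE_t\le136\Lambda HW_t$, this proves~\eqref{eq:main}.
\end{proof}

\section{Stepsizes, confidence levels, and warm-up}\label{sec:rates}
Assumptions~\ref{ass:obj} and~\ref{ass:p} are in force throughout this section.

\subsection{One constant step for all confidence levels}
\begin{corollary}[Constant steps]\label{cor:constant}
Let $p>2$ and take $T$ steps of size $\alpha\in(0,1/L]$, with $Bh_T\le c_p$ and $bh_T\le T^{1-2/p}$. For any $\delta\in(0,1)$ put $\ell=\log(6/\delta)$ and
\[
 \Phi=\frac\Delta{\alpha T}+L\alpha(\sigma^2+\nu^2\rho)+\frac{\sigma^2\ell}T,\qquad
 \Psi=1+bh_T\rho+\delta^{-2/p}\exp\Big(-\frac{c_pL\alpha T}{pBh_T}\Big).
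\]
With probability at least $1-\delta$ we have $\max_{t\le T+1}\cE_t\le C_p\alpha T\Phi\Psi$, and hence $A_T\le C_p\Phi\Psi$.
\end{corollary}
\begin{proof}
If $\Phi=0$, the run stays at $x_1$. Otherwise take $H=2\alpha T\Phi/c_p$. Since $m_t\le1+L\alpha T$,
\[
 K_\infty^{2/p}\le\delta^{2/p}(1+bh_T\rho)\le2,\qquad
 \gamma_\infty\le\frac{c_p}{2\ell}+\frac{Bh_T}{L\alpha T}.
\]
Thus $e^{-c_p/\gamma_\infty}\le e^{-\ell}+\exp\{-c_pL\alpha T/(2Bh_T)\}$, and $K_\infty+e^{-c_p/\gamma_\infty}\le3\delta\Psi^q$. Apply Theorem~\ref{thm:main} with $n=\infty$ and with $y$ a large multiple of $\Psi$.
\end{proof}
Theorem~6.2 of \citet{wu2026} assumes that $L\alpha T\ge1$ and that $\Xi=\alpha^2TB\ell+L\alpha^3T^2(B+b\rho)$ is below a constant depending on $p$. The first condition gives $Bh_T\le2\Xi$, $bh_T\rho\le2\Xi$ and $Bh_T/(L\alpha T)\le2\Xi/\ell$. For small $\Xi$, the corollary therefore applies with $\Psi\le3$. By~\eqref{eq:energy}, it returns the stationarity, objective and displacement bounds of that theorem, up to the values of the constants.

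\subsection{A confidence sequence for one run}
\begin{corollary}[All horizons at once]\label{cor:sequence}
Let $p>2$ and use~\eqref{eq:schedule} with $a\le1/L$ and $B(4a^2+36La^3)\le c_p$. There is a constant $C$, depending only on $p,a,L,\Delta,\sigma,B,\nu,b$, such that the following holds for every $t_0$ and $\delta$. With probability at least $1-\delta$, for all $T\ge t_0$,
\[
 T^{1/3}A_T+\{F(x_{T+1})-F_*\}+T^{-1/3}\norm{x_{T+1}-x_1}^2
 \le C\big(1+t_0^{2/p-1}\delta^{-2/p}\big).
\]
\end{corollary}
\begin{proof}
Take $H=1+\Delta+4L\sigma^2a^2$. By~\eqref{eq:budgets}, $\kappa_t\le C\max\{t,t_0\}^{-q}$ and $\gamma_\infty\le Ct_0^{-1/3}$. As $q>1$, it follows that $K_\infty+e^{-c_p/\gamma_\infty}\le Ct_0^{1-q}\le C$. Apply Theorem~\ref{thm:main} with $n=\infty$ and with $y$ a large multiple of $1+t_0^{2/p-1}\delta^{-2/p}$. The left side of the claim is at most $C\cE_{T+1}$.
\end{proof}
The schedule does not use $T$, $\delta$, $\Delta$, $\sigma$, $\nu$ or $b$.

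\subsection{A smaller confidence exponent from one warm-up phase}
For $T=2n$, let $A'$ and $A''$ be the averages of $\norm{g_t}^2$ over $t\le n$ and over $n<t\le T$.

\begin{theorem}[Two-phase schedule]\label{thm:warm}
Let $p>1$ and $\Delta,b>0$. Put $a=\{c_p/(2Lb)\}^{1/3}$ and $\alpha=aT_p^{1/3}/T$, and use
\[
 \eta_t=\alpha\,\omega^{-1/4}\quad(t\le n),\qquad \eta_t=\alpha\quad(n<t\le T).
\]
There is $\theta_0>0$, depending only on $p,L,\Delta,\nu,b$, such that whenever $T_p^{-1/3}\omega^{1/4}\le\theta_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:warm}
 \boxed{\ \min_{t\le T}\norm{g_t}^2\le\min\{A',A''\}\le C_p\,\Delta\Big(\frac{Lb}{T_p}\Big)^{1/3}\omega^{1/4}.\ }
\end{equation}
\end{theorem}
\begin{proof}
Write $z=\omega^{1/4}\ge1$ and $\theta=zT_p^{-1/3}$, and take $H=2\Delta$. We have $T\ge T_p\ge\theta_0^{-3}$, so $T$ is large when $\theta_0\le1$ is small. In particular $\alpha\le1/L$. If $p>2$, choose $(\sigma,B)=(\nu,b)$. Then $Q_1\le a^2T^{-1/3}$ and $h\le a^2T^{-1/3}+La^3$, so $Bh\le c_p$ and $L\sigma^2Q_1\le\Delta$ for small $\theta_0$. Theorem~\ref{thm:main} therefore applies for every $p>1$.

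Here $P_n=a/(2\theta)$ and $P_T\le aT_p^{1/3}$. For small $\theta_0$ we have $L\nu^2/H+b\le LbP_n$. Using $2Lba^3\le1$, we obtain
\[
 \kappa_t^{1/q}\le T_pT^{-2}z^{-3}\quad(t\le n),\qquad
 \kappa_t^{1/q}\le T_pT^{-2}\quad(t\le T).
\]
By~\eqref{eq:omega}, $T(T_pT^{-2})^q\le\min\{1,\delta z^{4q}\}$. Hence $K_\infty\le1$ and $K_n\le\delta z^q$. If $p>2$, then $\gamma_n\le CT^{-1/3}$, where $C$ depends only on $p,L,\Delta,\nu,b$, and also $z^3\le T$. For small $\theta_0$ this gives
\[
 e^{-c_p/\gamma_n}\le T^{1-2q}\le T^{1-q}z^{-3q}\le\delta z^q .
\]
Take $y=C_p'z$ in~\eqref{eq:main}, with $C_p'$ so large that the right side is at most $\delta$. With probability at least $1-\delta$, either $\cE_{n+1}\le C_p\Delta$ or $\cE_{T+1}\le C_pz\Delta$. Since $P_nA'\le\cE_{n+1}$ and $zP_nA''\le\cE_{T+1}$, in both cases $\min\{A',A''\}\le C_p\Delta/P_n$. This is~\eqref{eq:warm}.
\end{proof}
On this event, at least $T/4$ iterates have squared gradient at most twice the bound in~\eqref{eq:warm}. The condition on $\theta_0$ only excludes the regime in which the bound is of constant order, where $\norm{g_1}^2\le2L\Delta$ is already available. For $p=2$ the rate is $T^{-1/3}\delta^{-1/4}$, whereas Markov's inequality and the expectation bound give $T^{-1/3}\delta^{-1}$.

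\section{Lower bounds for deterministic schedules}\label{sec:lower}
In Theorem~\ref{thm:lower} and Proposition~\ref{prop:average}, an \emph{instance} consists of an $L$-smooth $F\ge0$ with $F(0)\le\Delta$, the initialization $x_1=0$, and an unbiased oracle $G(x,Z)$ with iid samples such that
\[
 \big(\E\norm{G(x,Z)-\nabla F(x)}^p\big)^{2/p}\le b\norm x^2\qquad\text{for all }x .
\]
The numbers $L,\Delta,b>0$ are given. Every instance satisfies Assumption~\ref{ass:p} with $\nu=\sigma=0$, and with $B=b$ if $p>2$.

\subsection{The best iterate}
\begin{lemma}[Interpolation with a common gradient]\label{lem:interp}
Let $g\in\R^d$, and let finitely many pairs $(x^i,f_i)$ satisfy
\[
 f_i\ge\frac{\norm g^2}{2L},\qquad |f_i-f_j-\ip g{x^i-x^j}|\le\frac L4\norm{x^i-x^j}^2 .
\]
Then some $L$-smooth $F\ge0$ has $F(x^i)=f_i$ and $\nabla F(x^i)=g$ for all $i$.
\end{lemma}
\begin{proof}
Put $\psi_i^\pm(x)=f_i+\ip g{x-x^i}\pm\frac L2\norm{x-x^i}^2$. The hypotheses give $\psi_i^+\ge0$ and $\psi_i^+\ge\psi_j^-$ for all $i,j$. Let $\Upsilon$ be the convex biconjugate of $\min_i\psi_i^++\frac L2\norm\cdot^2$, and set $F=\Upsilon-\frac L2\norm\cdot^2$. The conjugate of $\Upsilon$ is a maximum of quadratics with Hessian $(2L)^{-1}I$, so it is $(2L)^{-1}$-strongly convex. Hence $\Upsilon$ is differentiable and
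\[
 \norm{\nabla\Upsilon(x)-\nabla\Upsilon(x')}^2\le2L\ip{\nabla\Upsilon(x)-\nabla\Upsilon(x')}{x-x'} .
\]
Expanding the square shows that $\nabla F$ is $L$-Lipschitz. Both $\frac L2\norm\cdot^2$ and $\psi_j^-+\frac L2\norm\cdot^2$ are convex minorants of the function being convexified. Thus $F\ge0$ and $\psi_j^-\le F\le\psi_j^+$, which fixes the value and gradient at $x^j$.
\end{proof}

\begin{theorem}[Optimal confidence exponents]\label{thm:lower}
Let $p>1$, $T\ge2$ and $\delta\le1/4$. For any deterministic positive stepsizes $\eta_1,\dots,\eta_T$, not necessarily below $1/L$, there is an instance of dimension at most $T+1$ such that
\begin{equation}\label{eq:lower}
 \Prob\Big\{\min_{t\le T+1}\norm{g_t}^2\ge\frac1{128}\min\Big\{L\Delta,\ \Delta\Big(\frac{Lb}{T_p}\Big)^{1/3}\omega^\vartheta\Big\}\Big\}\ge\delta
\end{equation}
with $\vartheta=1/4$. If $p\ge2$ and the stepsizes are nonincreasing, the same holds with $\vartheta=1/3$.
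\end{theorem}
\begin{proof}
The gradient will be one fixed vector along the run. Jumps in other coordinates restore the objective value that the descent uses up.

\emph{Step 1: scales and windows.}
Put $\bar\eta_t=\min\{\eta_t,1/L\}$, $\bar P_k=\sum_{t\le k}\bar\eta_t$, and
\[
 R=\max\Big\{\frac2L,\Big(\frac{2^{14}T_p}{Lb}\Big)^{1/3}\Big\},\quad
 S=\max\Big\{\frac2L,R\omega^{-\vartheta}\Big\},\quad
 \eps^2=\frac\Delta{5S},\quad \beta_t=\sqrt b\,\eps\bar P_{t-1}.
\]
Then $S\le R$, and $\eps^2$ is at least the threshold in~\eqref{eq:lower}. Let $S_0=S$ and $S_j=4^jR$ for $j\ge1$. Let $n_j$ be the first $k$ with $\bar P_k\ge S_j$, or $T$ if there is none. Thus $n_0\ge2$ and $\bar P_{n_j}\le S_j+1/L$.

Partition $\{1,\dots,T\}$ into windows $J$ with weights $\lambda_J$. The first is $J_0=[1,n_0]$, with weight $4\delta$. If $p\ge2$, every later index is its own window, with weight $1$. If $p<2$, the later windows are the nonempty sets $J_j=(n_{j-1},n_j]$, with weights $2^j$. Define
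\[
 D_J^p=\lambda_J^{-1}\sum_{t\in J}(\eta_t\beta_t)^p>0,\qquad
 \Gamma_J=\frac{LD_J^2}{4\eps^2},\qquad
 \pi_t=\min\{1,(\eta_t\beta_t/D_J)^p\}\quad(t\in J).
\]

\emph{Step 2: the interpolation data.}
Use coordinates $x=(u,(z_J)_J)$, and let $g=(-\eps,0)$. For $0\le k\le T$, call $x$ \emph{regular at step $k$} if $u=\eps P_k$, every $z_J$ lies in $\{0,\pm D_J\}$, $z_J\ne0$ for windows contained in $[1,k]$, and $z_J=0$ for windows disjoint from $[1,k]$. To such a point assign
\[
 f(x)=\Delta-\eps^2\bar P_k+\tfrac L4\norm z^2 .
\]
Then $f(x)-\ip gx=\Delta+\eps^2(P_k-\bar P_k)+\frac L4\norm z^2$. We have $0\le\eta_t-\bar\eta_t\le L\eta_t^2/4$, and $|s^2-s'^2|\le(s-s')^2$ for $s,s'\in\{0,\pm D_J\}$. These facts give the second hypothesis of Lemma~\ref{lem:interp}. Since $\Delta=5S\eps^2$ and $S\ge2/L$, the first hypothesis follows if
\begin{equation}\label{eq:credit}
 \bar P_k\le4S+\frac1L+\sum_{J\subset[1,k]}\Gamma_J\qquad(0\le k\le T).
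\end{equation}

\emph{Step 3: proof of~\eqref{eq:credit}.}
Suppose $\bar P_k\ge2/L$ and $\bar P_i\le\bar P_k/2$. Then
\[
 \sum_{i<t\le k}\bar\eta_t\bar P_{t-1}
 =\frac12\Big(\bar P_k^2-\bar P_i^2-\sum_{i<t\le k}\bar\eta_t^2\Big)
 \ge\frac12(\bar P_k-\bar P_i)\Big(\bar P_k-\frac1L\Big)\ge\frac{\bar P_k^2}8 ,
\]
and the definition of $R$ gives
\begin{equation}\label{eq:window}
 \frac L{4\eps^2}\Big(\sum_{i<t\le k}\eta_t\beta_t\Big)^2\ge\frac{64\,T_p\bar P_k^4}{R^3}.
\end{equation}
By H\"older's inequality, $D_J^2\ge\lambda_J^{-2/p}|J|^{2/p-2}(\sum_{t\in J}\eta_t\beta_t)^2$.

For $k\le n_0$, \eqref{eq:credit} is immediate. Let $n_0<k\le n_1$, so that $\bar P_{n_0}\ge S$ and $\bar P_k\le4R+1/L$. If $\omega=1$, then $S=R$ and~\eqref{eq:credit} holds. Otherwise $\omega=T_pT^{2/p-2}\delta^{-2/p}$, and~\eqref{eq:window} applied to $J_0$ gives
\[
 \Gamma_{J_0}\ge4\,\omega\,(T/n_0)^{2-2/p}\,\bar P_{n_0}^4/R^3 .
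\]
For $\vartheta=1/4$ this is at least $4R$. For $\vartheta=1/3$ and $p\ge2$ it is at least $4\bar P_{n_0}T/n_0$, which exceeds $\bar P_k$ when the stepsizes are nonincreasing.

Let $k>n_1$, so that $\bar P_k\ge4R$. If $p\ge2$, apply Cauchy--Schwarz and~\eqref{eq:window} to $(n_0,k]$; this is allowed because $\bar P_{n_0}\le3R/2$. The singleton windows then contribute at least $64\bar P_k^4/R^3\ge\bar P_k$. If $p<2$, choose $j\ge1$ with $n_j<k\le n_{j+1}$. We have $\bar P_{n_{j-1}}\le S_j/2\le\bar P_{n_j}/2$, so~\eqref{eq:window} gives $\Gamma_{J_j}\ge64\cdot4^{-j}S_j^4/R^3\ge S_{j+1}\ge\bar P_k-1/L$. This proves~\eqref{eq:credit}. Let $F$ be the function from Lemma~\ref{lem:interp}.

\emph{Step 4: the oracle.}
Suppose $x$ is regular at step $t-1$, where $t\in J$ and $z_J=0$. Let the error at $x$ be $\pm D_J/\eta_t$ in coordinate $J$, with probability $\pi_t/2$ for each sign, and zero otherwise. At all other points let the error be zero. A regular point determines its step through $u$, so this is a function of $x$ and a uniform sample. The error is centered, and its $L^p$ norm is at most $\beta_t\le\sqrt b\norm x$.

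As long as every completed window has contained a jump, the iterates are regular and $g_t=g$. Given this history, the next window $J$ contains no jump with probability $\prod_{t\in J}(1-\pi_t)\le e^{-\lambda_J}$. Thus $J_0$ contains a jump with probability at least $1-e^{-4\delta}\ge2\delta$. If $p\ge2$, all later windows have $\pi_t=1$. If $p<2$, all of them contain jumps with conditional probability at least $1-\sum_{j\ge1}e^{-2^j}>1/2$. So with probability at least $\delta$, $\norm{g_t}=\eps$ for every $t\le T+1$.
\end{proof}
In the regime of Theorem~\ref{thm:warm}, the bounds~\eqref{eq:warm} and~\eqref{eq:lower} agree in $T$, $\delta$, $L$, $\Delta$ and $b$, up to a factor depending on $p$.

\subsection{The full average under two-point regularity}
\begin{proposition}[The exponent $1/3$ is sharp for $A_T$]\label{prop:average}
Let $p>2$, $T\ge2$, $\delta\le1/12$ and $\eta_t\in[0,1/L]$, and put $P=P_{T-1}$. There is a convex instance on $\R^2$, with errors linear in $x$, such that $A_T\ge\Delta/(P+1/L)$ on every path and, if $LP\ge20\log(eT)$,
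\begin{equation}\label{eq:average}
 \Prob\Big\{A_T\ge\frac\Delta{C_p}\Big(\frac1P+\frac{LbP^2\omega}T\Big)\Big\}\ge\delta .
\end{equation}
Hence, for every such schedule, $A_T\ge C_p^{-1}\min\{L\Delta/\log(eT),\ \Delta(Lb\omega/T)^{1/3}\}$ with probability at least $\delta$.
\end{proposition}
\begin{proof}
\emph{Step 1: the instance.}
Let $\eps^2=\Delta/(P+1/L)$, and define $f$ by $f(+\infty)=0$ and
\begin{equation}\label{eq:ramp}
 f'(u)=-\min\{\eps,(\eps-L(u-\eps P))_+\}.
\end{equation}
Then $f$ is convex and $L$-smooth, and $f(0)\le\Delta$. Take $F(u,v)=f(u)+Lv^2/2$ with error $(0,\sqrt b\,uZ)$, where $Z$ is symmetric and $\E|Z|^p=1$. For $t\le T$ we have $u_t=\eps P_{t-1}$. Put $\theta_t=L\eta_t$ and $\phi_{s,t}=\theta_s\prod_{s<i<t}(1-\theta_i)$. Solving the recursion for $v_t$ gives
\[
 TA_T=T\eps^2+\Big\|\sum_{s<T}Z_sc_s\Big\|^2,\qquad
 c_s=\big(\sqrt b\,u_s\phi_{s,t}\1_{\{s<t\}}\big)_{t\le T}\in\R^T .
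\]
This proves the pathwise bound. Assume from now on that $LP\ge20\log(eT)$.

\emph{Step 2: the total response.}
Let $j$ be the first index with $P_{j-1}\ge P/2$, and let $k$ be the first with $\sum_{j\le s<k}\theta_s\ge1$. Then $\sum_{k\le t<T}\theta_t\ge LP/2-3$. Put $\mu_t=\sum_{j\le s<t}\phi_{s,t}^2$. The identity $\sum_{j\le s<t}\phi_{s,t}=1-\prod_{j\le s<t}(1-\theta_s)$ gives $\mu_t\le1$ and $\mu_k\ge(1-1/e)^2/T\ge1/(3T)$. For $t\ge k$,
\[
 \frac{\mu_{t+1}}{\mu_t}=(1-\theta_t)^2+\frac{\theta_t^2}{\mu_t}\ge\frac1{1+\mu_t}\ge e^{-\mu_t}.
\]
If $\theta_t>4\mu_t$, this ratio is also at least $1+2\theta_t\ge e^{\theta_t}$. In either case $\theta_t\le5\mu_t+\log(\mu_{t+1}/\mu_t)$. Summing gives $5\sum_{k\le t<T}\mu_t\ge LP/2-3-\log(3T)\ge LP/4$. Since $u_s\ge\eps P/2$ for $s\ge j$,
\[
 \Sigma:=\sum_{s<T}\norm{c_s}^2\ge Lb\eps^2P^3/80 .
\]

\emph{Step 3: the noise law.}
If $\rho\le1$, let $Z$ be a symmetric sign. Then $\norm{\sum Z_sc_s}^2$ has mean $\Sigma$ and second moment at most $3\Sigma^2$. By the Paley--Zygmund inequality, it is at least $\Sigma/2$ with probability at least $1/12$.

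Let $\rho>1$. Since $\sum_{i\le T}i^{-2/p}\le T^{1-2/p}/(1-2/p)$, there is an integer $i\ge1$ such that $i$ of the vectors satisfy $\norm{c_s}^2\ge(1-2/p)\Sigma T^{2/p-1}i^{-2/p}$. Let $Z=\pm\{i/(4\delta)\}^{1/p}$ with total probability $4\delta/i$, and $Z=0$ otherwise. With probability at least $1-e^{-4\delta}\ge2\delta$, one of these $i$ indices $s$ has $Z_s\ne0$. Condition on all magnitudes, take the first such $s$, and condition on the other signs. At least one sign of $Z_s$ gives the sum a norm of at least $|Z_s|\norm{c_s}$. Thus $\norm{\sum Z_sc_s}^2\ge(1-2/p)\Sigma\rho/4$ with probability at least $\delta$.

As $\eps^2\ge\Delta/(2P)$, both cases give~\eqref{eq:average}. The last assertion follows by minimizing over $P$.
\end{proof}
For a constant step, \eqref{eq:average} shows that the factor $1+bh_T\rho$ in Corollary~\ref{cor:constant} cannot be removed. At $T=t_0$ with $t_0$ large, it shows the same for the confidence factor in~\eqref{eq:intro-cs}. The oracle is $L^p$-Lipschitz with constant $L+\sqrt b$. Taking $\delta=1/12$, two-point regularity therefore cannot improve the worst-case order $T^{-1/3}$ of $\E A_T$ for these schedules.

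\begin{remark}[Necessity of the schedule condition]\label{rem:necessary}
Let $\eta_t\in[0,1/L]$, $k<T$ and $P_k\ge1/L$, and define $\eps$ and $f$ as in~\eqref{eq:ramp} with $P=P_k$. For $k<t\le T$ put $r_t=\eta_t\sqrt B\,\eps P_k$. Let $\varphi_t$ be even, with $\varphi_t(0)=0$ and $\varphi_t'(z)=L\min\{z,(r_t-z)_+\}$ for $z\ge0$. Take $F=f(u)+\sum_t\varphi_t(z_t)$. Use no noise up to time $k$, and afterwards the symmetric error $\pm\sqrt B\,\eps P_k$ in coordinate $z_t$. Then~\eqref{eq:var} holds with $\sigma=0$, and on every path
\[
 F(x_{T+1})\ge\frac L4\sum_{k<t\le T}r_t^2\ge\frac{\Delta}8\,LBP_k\sum_{k<t\le T}\eta_t^2 .
\]
A bound $\E F(x_{T+1})-F_*\le C\Delta$ for all $T$ and all such problems thus forces $LBP_kQ_{k+1}\le8C$ whenever $P_k\ge1/L$.
\end{remark}

\section{Discussion and scope}\label{sec:scope}
Under distance-dependent moments with $p>2$, the stability of SGD and its confidence level are governed by separate quantities. Stability depends on the supremum in~\eqref{eq:h} and on the variance slope $B$. The higher moment determines the tail, through the budgets $K_n$. This separation allows one run to serve all horizons and confidence levels. The dependence of~\eqref{eq:main} on the early budget alone produces the gain from warm-up.

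\paragraph{Scope.}
The exponent $1/4$ concerns the best iterate and the better half of the run. The theorem does not say which half is better, and its schedule uses $T$ and $\delta$. For the full average with $p>2$, our improvements are uniformity in time and confidence and the removal of the logarithm; the fixed-horizon exponent of \citet{wu2026} turns out to be sharp. The lower bounds apply to ordinary SGD with deterministic stepsizes, and their instances depend on the schedule, $T$ and $\delta$. They are not lower bounds for arbitrary algorithms. All upper bounds are dimension-free, and we have not optimized the constants $C_p$ and $c_p$.

\paragraph{Open directions.}
We have not determined the best horizon-free rate for $p<2$, the best-iterate rate under two-point regularity, or the effect of data-dependent stepsizes.

\end{document}
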